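\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mbb{\mathbf{b}}
\def\mbe{\mathbf{e}}
\def\mbv{\mathbf{v}}
\def\mbx{\mathbf{x}}
\def\mbB{\mathbf{B}}
\def\mbC{\mathbf{C}}
\def\mbI{\mathbf{I}}
\def\mbQ{\mathbf{Q}}
\def\mbW{\mathbf{W}}
\def\mbZ{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\bxi{\boldsymbol{\xi}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\loc{\ell_{\cF}^{\mathrm{loc}}(r)}
\def\xopt{\mbx^{\mathrm{opt}}}

\title{One-Bit Unrolled Networks:\\ Exact Local Complexity without Convergence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

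\begin{abstract}
How well does a one-bit unrolled solver generalize, and must it converge in order to do so? Eamaz, Yeganegi and Soltanalian bound its local Rademacher complexity through convergence, stability and sensitivity, at the price of a term that does not decrease with the sample size. We prove a bound that needs none of these properties and has no such term. It covers soft and hard thresholding with learned thresholds, a learned scale and a learned ReLU module. The bound is asymptotically exact, constant included. For $K$ layers with $s\times n$ binary weights, $N$ samples and a known sensing model, the worst-case complexity at level $r$ in the sparse regime is $(1+o(1))\sqrt r\,\Psi(Ksn\ln 2/N)$, where $\Psi$ is an explicit function of rate--distortion type. If the influence of early layers fades like $B\alpha^m$, the same formula holds with the depth capped at $\log_{1/\alpha}(B/\sqrt r)$. For very deep networks the two activations separate: soft thresholds add complexity of order $K^2\ln n$, and hard thresholds do not.
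\end{abstract}

\section{Introduction}
A Deep Unrolled Network (DUN) turns the iterations of a solver into layers and learns their parameters from data \cite{gregor,lista}. Eamaz, Yeganegi and Soltanalian \cite{eys} showed that the weights of such a network can be reduced to signs with one common scale, which makes depth inexpensive to store. Their main theorem bounds the local Rademacher complexity of this architecture on sparse quadratic programs. It extends the analysis of Chen, Zhang, Reisinger and Song \cite{czrs}, and it is expressed through the convergence, stability and sensitivity of the unrolled algorithm.

That theorem leaves three gaps. Its sensitivity term is independent of the sample size, so the bound does not tend to zero. Its algorithmic properties are controlled under a contraction condition, with thresholds that identify the true support, and the experiments of \cite{eys} show that ordinary soft-thresholding networks violate this condition after training. Finally, it comes with no lower bound.

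Other work on unrolled networks is surveyed in \cite{cmr}. Schnoor, Behboodi and Rauhut \cite{sbr} bound the global complexity of soft-thresholding networks through the number of parameters times the logarithm of a Lipschitz constant. This logarithm is linear in the depth when the layers expand. Shultzman et al.\ \cite{sare} give global and local bounds that involve products of weight norms. Sonoda et al.\ \cite{sonoda} show, for abstract Lipschitz layers, that the entropy saturates under contraction and can be quadratic in the depth under expansion. These results rely on continuity, which hard thresholding lacks. For fully connected ReLU networks with quantized weights, Ou and B\"olcskei \cite{ob} determine the metric entropy up to constant factors. We are not aware of an asymptotically exact formula for the local complexity of an unrolled network.

\subsection{Motivations and Contributions}
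A one-bit DUN is a rigid object. Its weights cannot vanish, it has no biases, all neurons of a layer share one threshold, and each weight matrix sees only an $s$-dimensional residual. It is therefore not clear that all of its bits matter statistically. It also has real parameters, so it is not clear that only its bits matter. We settle both questions in the sparse regime.

\noindent\textbf{1) Generalization without algorithmic properties.}
Theorem~\ref{thm:upper} bounds the local complexity on every sample, with no assumption of contraction, support recovery or boundedness. Under the hypotheses of \cite{eys} it gives a bound that is uniform in the depth and free of the sensitivity term (Corollary~\ref{cor:source}). The proof combines the layerwise count of sign patterns from \cite{gj,bmm,bhlm} with the mutual-information method of \cite{rz,xr} and Dudley-type chaining over the layers.

\noindent\textbf{2) The exact worst-case complexity.}
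Theorem~\ref{thm:exact} shows that this bound is attained up to a factor $1+o(1)$, whether there are fewer samples than bits or many more. The main step is a construction in which almost every binary weight is stored freely and can be read back through the loss, while the network otherwise solves the quadratic program exactly. We then apply Shannon's random coding argument \cite{ct}.

\noindent\textbf{3) The exact benefit of forgetting.}
When early layers are forgotten at a geometric rate, only the last $\log_{1/\alpha}(B/\sqrt r)$ layers count at level $r$. This is again sharp, including the constant.

\noindent\textbf{4) The cost of real parameters.}
Theorem~\ref{thm:order} determines the order of the complexity for arbitrarily deep networks and for learned modules. Its lower bound adapts bit extraction \cite{bmm,bhlm} and iterated sawtooth maps \cite{telgarsky} to the one-bit architecture.

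\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mbv\|_N=\|\mbv\|/\sqrt N$ on $\R^N$. The all-ones vector is $\one$, the coordinate vectors are $\mbe_i$, and $\mathbb I[\cdot]$ is an indicator. For $\cS\subseteq[n]$ of size $s$, we put $\bar\mbQ=\mbQ[\cS,:]$, $\tilde\mbQ=\mbQ[\cS,\cS]$ and $\bar\mbb=\mbb[\cS]$. Soft and hard thresholding act entrywise by $\operatorname{ST}_\theta(x)=\operatorname{sgn}(x)(|x|-\theta)_+$ and $\operatorname{HT}_\theta(x)=x\,\mathbb I[|x|>\theta]$. We set $\chi=1$ for ST and $\chi=0$ for HT. Suprema are assumed measurable.

\section{One-Bit Algorithm Unrolling}
We use the model of \cite{eys}. An input is a pair $(\bxi,\mbb)$. Its label $\xopt\in\R^n$ minimizes $\frac12\mbx^\top\mbQ^{\mathrm{opt}}(\bxi)\mbx-\mbb^\top\mbx$ among vectors supported on a fixed set $\cS$ of size $s$. A \emph{module} $\mbQ_\phi$, $\phi\in\Phi$, models the matrix $\mbQ^{\mathrm{opt}}$. Starting from $\mbx_0=0$, the network computes
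\begin{equation}\label{eq:net}
\mbx_k=\mathcal H_{\theta_k}\Bigl(\delta\mbx_{k-1}-\mbW_k^\top\bigl(\bar\mbQ_\phi(\bxi)\mbx_{k-1}-\bar\mbb\bigr)\Bigr),\qquad \mbW_k=\lambda\mbB_k,\quad k\in[K].
\end{equation}
Here $\mathcal H$ is ST or HT, $\theta_k\ge0$, $\lambda>0$ and $\delta\in(0,1]$. The loss is $\ell=\|\mbx_K-\xopt\|$.

The patterns $\mbB_k$ belong to a fixed set of at most $2^\beta$ matrices. For \emph{dense} networks this set is $\{-1,1\}^{s\times n}$ and $\beta=sn$. For the block-diagonal networks of \cite{eys}, $\beta$ is the number of entries in the repeated block. A \emph{class} $\cF$ is any set of networks \eqref{eq:net}. All of $\mbB_k,\theta_k,\lambda,\delta,\phi$ may vary within it.

\begin{definition}
A module has \emph{type} $(p,d,\Pi)$, where $\Pi=\Pi(N)$, if for all $\bxi_1,\dots,\bxi_N$ the set $\{(\bar\mbQ_\phi(\bxi_i))_{i\in[N]}:\phi\in\Phi\}$ is covered by the images of at most $\Pi$ polynomial maps on $\R^p$ of degree at most $d$.
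\end{definition}

A \emph{known} module, $\mbQ_\phi=\mbQ^{\mathrm{opt}}$, has type $(0,0,1)$. If $\bar\mbQ_\phi$ is affine in $\phi\in\R^p$, the type is $(p,1,1)$. A ReLU network with $p$ parameters, $d$ layers and $U$ units has type $(p,d,(22dNU)^{pd})$. This follows by applying fact (F1) of Appendix~\ref{app:upper} to one layer at a time, as in \cite{bhlm}.

\section{Generalization Ability}
For $V\subseteq\R^N$ let $R_NV=\E_\sigma\sup_{\mbv\in V}N^{-1}\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs, and let $R_N\emptyset=0$. We identify a loss with its vector of values on the sample and write $\mathbb P_N$ for the sample average.

\begin{definition}
For $r>0$, let $\loc$ be the set of losses of networks in $\cF$ with $\mathbb P_N\ell^2\le r$. The \emph{local Rademacher complexity} is $\E R_N\loc$, the expectation being over $N$ i.i.d.\ inputs.
\end{definition}

Theorem~1 of \cite{eys} bounds this quantity by
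\begin{equation}\label{eq:old}
\operatorname{Sens}(K)B_\theta+\frac{\sqrt2\,s\operatorname{Stab}(K)}{\sqrt N}\Bigl(\sqrt{(\operatorname{Cvg}(K)+\sqrt r)^2C_1+C_2}+C_3+4\Bigr).
\end{equation}
Here $B_\theta$ is half the diameter of the set of algorithm parameters. The terms $C_1=\mathcal O(\ln\Gamma(N))$, $C_2$ and $C_3$ depend on a covering number $\Gamma(N)$ of the module.

Our bound has two ingredients. The first is the effective description length of $m$ layers,
\begin{equation}\label{eq:D}
D_N(m)=m\beta\ln2+\ln\Pi(N)+(m+1)(p+3+\chi m)\ln\bigl(88(d+1)mnN^2\bigr).
\end{equation}
The second is a function that converts description length per sample into complexity. Let
\[
\iota(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a),\qquad
I(q,a)=q\,\iota(a)+(1-q)\,\iota\Bigl(\frac{qa}{1-q}\Bigr),
\]
and define
\begin{equation}\label{eq:Psi}
\Psi(R)=\sup\bigl\{a\sqrt q:\ 0<q<1,\ 0\le a\le1,\ q(1+a)\le1,\ I(q,a)\le R\bigr\}.
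\end{equation}
By Lemma~\ref{lem:psi}, $\Psi(R)\le\sqrt{2R}$, with asymptotic equality as $R\to0$, and $\Psi(R)=1/\sqrt2$ for $R\ge\ln2$.

The next property is optional. It isolates the consequence of contraction that reduces complexity.

\begin{definition}\label{def:memory}
Let $B>0$ and $\alpha\in(0,1)$. A class has \emph{memory} $(B,\alpha)$ if for each $m\in[K-1]$ there is a reference state $\mbx^{\mathrm{ref}}_m(\bxi,\mbb)$, common to all its networks, with the following property. For every network and every possible input, running the last $m$ layers from $\mbx^{\mathrm{ref}}_m$ gives a vector within distance $B\alpha^m$ of $\mbx_K$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $\cF$ be any class of ST or HT networks \eqref{eq:net} with a module of type $(p,d,\Pi)$. The following hold for every sample, every choice of labels and every $r>0$.

\textup{(a)} Without further assumptions,
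\[
R_N\loc\le\sqrt r\left[\Psi\Bigl(\frac{D_N(K)}N\Bigr)+\frac1{\sqrt N}\right].
\]

\textup{(b)} If $\cF$ has memory $(B,\alpha)$, then for every $m\in[K-1]$ with $\alpha^m\le1/2$,
\[
R_N\loc\le\bigl(\sqrt r+100B\alpha^m\bigr)\left[\Psi\Bigl(\frac{D_N(m)}N\Bigr)+\frac2{\sqrt N}\right].
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses no structure of $\bar\mbQ$, so it also covers one-bit LISTA with an arbitrary sensing matrix. The next two consequences are proved in Appendix~\ref{app:cor}.

$\bullet$ \textbf{Contractive networks:} Under the conditions used in \cite{eys}, the module can be arbitrary. Let $\mbW_{\cS,k}$ consist of the columns of $\mbW_k$ in $\cS$. Let $\Gamma(N)$ be the size of an $N^{-1/2}$-net in $\Phi$ for the distance $\sup_{\bxi}\|\tilde\mbQ_\phi(\bxi)-\tilde\mbQ_{\phi'}(\bxi)\|$.

\begin{corollary}\label{cor:source}
Let $\cF$ be a class of dense networks in which $\phi\in\Phi$ is chosen independently of the other parameters. Suppose that, for all networks and inputs, $\|\delta\mbI-\mbW_{\cS,k}^\top\tilde\mbQ_\phi\|\le\alpha<1$ and $\|\mbx_k\|\le B$, and that the support of $\mbx_k$ is contained in $\cS$ (for HT, equal to $\cS$). Let $\operatorname{Stab}(K)$ be a Lipschitz constant of $\mbx_K$ with respect to $\tilde\mbQ_\phi$. Then, with $m=\min\{K,\lceil\log_{1/\alpha}(2+B/\sqrt r)\rceil\}$ and an absolute constant $C$,
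\[
R_N\loc\le C\sqrt{\frac{r\bigl(ms^2+m^2\ln(2msN)+\ln\Gamma(N)\bigr)}N}+\frac{4\operatorname{Stab}(K)}{\sqrt N}.
\]
\end{corollary}

Compared with \eqref{eq:old}, the constant $\operatorname{Sens}(K)B_\theta$ is replaced by a term that vanishes as $N\to\infty$. The coefficient of $\sqrt{\ln\Gamma(N)/N}$ drops from order $s\operatorname{Stab}(K)(\operatorname{Cvg}(K)+\sqrt r)$ to order $\sqrt r$.

$\bullet$ \textbf{Networks without contraction:} The count behind Theorem~\ref{thm:upper} also bounds the test error directly. In particular, it applies to the trained ST networks with $\delta=1$ that fall outside the guarantees of \cite{eys}.

\begin{corollary}\label{cor:test}
Let $\cF$ be as in Theorem~\ref{thm:upper}(a), and fix $\epsilon>0$ and $\tau\in(0,1)$. With probability at least $1-\tau$, every network in $\cF$ satisfies
\[
\mathbb P(\ell\ge\epsilon)\le2\,\mathbb P_N(\ell\ge\epsilon)+\frac{4\bigl(D_{2N}(K)+\ln(4/\tau)\bigr)}N .
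\]
\end{corollary}

\section{Optimality of the Bound}
We now restrict attention to problems satisfying the assumptions of \cite{eys}, which are listed in Appendix~\ref{app:assum}. Fix the activation. Let $\mathfrak R_N(r)$ be the supremum of $\E R_N\loc$ over all such problems with a known module and all classes of dense networks of depth $K$. Let $\mathfrak R_N(r;B,\alpha)$ be the same supremum over classes with memory $(B,\alpha)$. In the next theorem all parameters may vary along a sequence.

\begin{theorem}\label{thm:exact}
Suppose that $N\to\infty$ and
\begin{equation}\label{eq:regime}
K_*\to\infty,\qquad \ln K_*=o(s),\qquad s=o(n),\qquad (1+\chi K_*)\ln(nNK_*)=o(sn).
\end{equation}

\textup{(a)} If $K_*=K$, then
\[
\mathfrak R_N(r)=(1+o(1))\,\sqrt r\;\Psi\Bigl(\frac{Ksn\ln2}N\Bigr).
\]

\textup{(b)} If $B/\sqrt r\to\infty$ and $K_*=\min\{K,\log_{1/\alpha}(B/\sqrt r)\}$, then
\[
\mathfrak R_N(r;B,\alpha)=(1+o(1))\,\sqrt r\;\Psi\Bigl(\frac{K_*sn\ln2}N\Bigr).
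\]
\end{theorem}

Thus the worst-case complexity stays at its largest possible value $\sqrt{r/2}$ while there is at most one sample per bit. With many samples per bit, it is asymptotic to $\sqrt{2\ln2\cdot rKsn/N}$. In the lower bound the labels have norm $2$ and $r$ is arbitrary, so the bound is attained by networks of any prescribed accuracy. The construction is given in Appendix~\ref{app:program} and the proof in Appendix~\ref{app:exact}.

The last condition in \eqref{eq:regime} says that the real parameters are negligible. To see what happens otherwise, let $\mathfrak R^{(p)}_N(r)$ be defined like $\mathfrak R_N(r)$, but with modules of type $(p,1,1)$.

\begin{theorem}\label{thm:order}
There are absolute constants $c_0,C_0>0$ such that, if $K\ge C_0$ and $C_0\ln(nK)\le s\le n/2$, then for all $p\ge0$, $N\ge1$ and $r>0$,
\begin{align*}
\mathfrak R^{(p)}_N(r)&\ge c_0\sqrt{r\min\Bigl\{1,\frac{Ksn+K(p+\chi K)\ln n}N\Bigr\}},\\
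\mathfrak R^{(p)}_N(r)&\le C_0\sqrt{r\min\Bigl\{1,\frac{Ksn+K(p+1+\chi K)\ln(nNK)}N\Bigr\}}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:order}. The two bounds have the same order whenever $N\le n^{\mathcal O(1)}$. Indeed, either $K>N$ and both minima equal one, or $\ln(nNK)=\mathcal O(\ln n)$. Table~\ref{tab} summarizes this case. When $K\ln n\gg sn$, the $K$ soft thresholds contribute more than all the binary weights together, so Theorem~\ref{thm:exact} does need a restriction on the depth for ST.

\begin{table}[ht]
\centering
\caption{The worst-case complexity has order $\sqrt{r\min\{1,D/N\}}$, where $D$ is the sum of a row.}
\label{tab}
\smallskip
\begin{tabular}{c||c|c|c}
\hline
Activation & Binary weights & Thresholds & Affine module\\
\hline
ST & $Ksn$ & $K^2\ln n$ & $pK\ln n$\\
HT & $Ksn$ & --- & $pK\ln n$\\
\hline
\end{tabular}
\end{table}

\appendix

\section{Assumptions for Theorems~\ref{thm:exact} and~\ref{thm:order}}\label{app:assum}
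These are the assumptions of \cite{eys}. Our upper bounds do not use them, and our lower bounds satisfy them.

\textbf{Assumption I:} The variables $\bxi$ and $\mbb$ are independent, and $\E\mbb\mbb^\top$ is a positive multiple of $\mbI$.

\textbf{Assumption II:} The matrices $\mbQ_\phi$ and $\mbQ^{\mathrm{opt}}$ are symmetric and positive semidefinite. The spectra of $\tilde\mbQ_\phi$ and $\tilde\mbQ^{\mathrm{opt}}$ lie in a compact subinterval of $(0,\infty)$.

All our constructions have $\tilde\mbQ_\phi=\tilde\mbQ^{\mathrm{opt}}=\mbI$, $\delta=1$ and $\lambda=1/2$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use two standard facts.

\textbf{(F1)} (Warren's bound; see \cite[Corollary~2.1]{gj}.) If $M\ge v$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(8e\Delta M/v)^v$ sign vectors in $\{-,0,+\}^M$. By padding the list, the number is at most $(22\Delta M)^v$ for every $M\ge1$.

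\textbf{(F2)} (Massart's lemma; see \cite[Theorem~3.3]{bbl}.) For finite $V\subset\R^N$, we have $R_NV\le\max_{\mbv\in V}\|\mbv\|_N\sqrt{2\ln|V|/N}$.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is nondecreasing, equals $1/\sqrt2$ on $[\ln2,\infty)$, and satisfies $\Psi(\gamma^2R)\ge\gamma\Psi(R)$ for $\gamma\in[0,1]$. In particular, it is continuous on $(0,\infty)$. Moreover,
\begin{equation}\label{eq:psibounds}
\sqrt{\frac{\min\{R,\ln2\}}{2\ln2}}\le\Psi(R)\le\sqrt{2R},\qquad\lim_{R\to0}\frac{\Psi(R)}{\sqrt{2R}}=1 .
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear. Every feasible pair has $qa^2\le a^2/(1+a)\le1/2$, and $I(1/2,1)=\ln2$. The series
\begin{equation}\label{eq:series}
\iota(a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}
\end{equation}
gives $I(q,\gamma a)\le\gamma^2I(q,a)$. This proves the scaling inequality, and hence the lower bound in \eqref{eq:psibounds}. The series also gives $I(q,a)\ge qa^2/2$, which is the upper bound. Finally, $I(q,a)\sim qa^2/(2(1-q))$ as $a\to0$ with $q$ fixed. So $\liminf_{R\to0}\Psi(R)/\sqrt{2R}\ge\sqrt{1-q}$ for every $q\in(0,1)$.
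\end{proof}

The next lemma sharpens (F2) for nonnegative vectors.

\begin{lemma}\label{lem:finite}
If $V\subset[0,\infty)^N$ is finite and nonempty and $\|\mbv\|_N\le\rho$ on $V$, then $R_NV\le\rho\,\Psi(\ln|V|/N)$.
\end{lemma}

\begin{proof}
Let $\hat\mbv=\hat\mbv(\sigma)$ attain the supremum and put $X_i=\E[\sigma_i\mid\hat\mbv]$. Let $X$ be $X_i$ at an independent uniform index $i$, so that $\E X=0$. The mutual information between $\sigma_i$ and $\hat\mbv$ is $\E\iota(X_i)$. Since the signs are independent, these quantities sum to at most the entropy of $\hat\mbv$. Therefore $\E\iota(X)\le\ln|V|/N$. By nonnegativity and Cauchy--Schwarz,
\[
R_NV=\frac1N\sum_i\E X_i\hat v_i\le\rho\sqrt{\E X_+^2}.
\]
We may assume $\E X_+>0$. Define $a=\E X_+^2/\E X_+\in(0,1]$ and $q=(\E X_+)^2/\E X_+^2$. Then $qa^2=\E X_+^2$ and $qa=\E X_+=\E X_-$. Cauchy--Schwarz gives $q\le\mathbb P(X>0)$. Hence $\pi=\mathbb P(X<0)$ satisfies $0<qa\le\pi\le1-q$.

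By \eqref{eq:series}, $\iota(x)/x$ is convex and increasing on $[0,1]$. Jensen's inequality for the law weighted by $X_+$ gives $\E\iota(X_+)\ge(\E X_+)\iota(a)/a=q\iota(a)$. Jensen's inequality on the event $X<0$ gives
\[
\E\iota(X_-)\ge\pi\,\iota(qa/\pi)\ge(1-q)\,\iota\bigl(qa/(1-q)\bigr).
\]
Thus $I(q,a)\le\ln|V|/N$, and $(q,a)$ is feasible in \eqref{eq:Psi}.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $N$ inputs, a label and an initial state for each of them, and $\eta>0$. As the parameters of a network \eqref{eq:net} of depth $m$ vary, the vector $\bigl(\min\{N,\lfloor\ell_i/\eta\rfloor\}\bigr)_{i\in[N]}$ takes at most $e^{D_N(m)}$ values.
\end{lemma}

\begin{proof}
Fix the $m$ weight patterns and one polynomial piece of the module, whose argument we denote by $\phi\in\R^p$. There are at most $2^{m\beta}\Pi$ choices. The \emph{activation pattern} of layer $k$ is the list of signs of $z\pm\theta_k$, where $z$ runs over its $Nn$ pre-activations on the sample.

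Fix the activation patterns of layers $1,\dots,k-1$. Each earlier neuron then outputs a specified one of $0$, $z-\chi\theta$ and $z+\chi\theta$. By induction, the pre-activations of layer $k$ are fixed polynomials of degree at most $k(d+1)$. For HT their variables are $(\lambda,\delta,\phi)$. For ST they also involve $\theta_1,\dots,\theta_{k-1}$. So the activation pattern of layer $k$ is the sign vector of $2Nn$ polynomials in at most $v=p+3+\chi m$ variables.

Once all $m$ activation patterns are fixed, the vector in the statement is determined by the signs of $\ell_i^2-j^2\eta^2$ for $i,j\in[N]$. These are $N^2$ polynomials of degree at most $2m(d+1)$ in at most $v$ variables. Apply (F1) with $M=2nN^2$ and $\Delta=2m(d+1)$. Each of the $m+1$ stages multiplies the count by at most $(88(d+1)mnN^2)^v$, which gives \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
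(a) Let $\eta=\sqrt{r/N}$. Every $\ell\in\loc$ has entries in $[0,N\eta]$. Round them down to multiples of $\eta$. This does not increase the norm, and it changes each Rademacher average by at most $\eta$. Now apply Lemmas~\ref{lem:count} and~\ref{lem:finite}.

(b) Write $D=D_N(m)$. Cauchy--Schwarz and Jensen's inequality always give
\[
R_N\loc\le\sqrt r\;\E\sqrt{\#\{i:\sigma_i=1\}/N}\le\sqrt{r/2}.
\]
We may therefore assume $D/N\le\ln2$. Put $\epsilon_j=B\alpha^{jm}\le2^{1-j}\epsilon_1$, $\rho=\sqrt r+\epsilon_1$ and $\eta=\rho/\sqrt N$.

Take a network with loss $\ell\in\loc$. Let $\ell^j$ be the loss of its last $jm$ layers run from the reference state, with $\ell^j=\ell$ if $jm\ge K$. Then $\|\ell-\ell^j\|_\infty\le\epsilon_j$ and $\|\ell^j\|_N\le\rho$. Let $\mbv^j=\eta\lfloor\ell^j/\eta\rfloor$. By Lemma~\ref{lem:count} and \eqref{eq:D}, $\mbv^j$ takes at most $e^{D_N(jm)}\le e^{j^3D}$ values.

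Let $J\ge1$ be the first index with $\epsilon_J\le\eta$, and decompose
\[
\ell=\mbv^1+\sum_{j=1}^{J-1}(\mbv^{j+1}-\mbv^j)+(\ell-\mbv^J).
\]
The first term contributes at most $\rho\Psi(D/N)$ by Lemma~\ref{lem:finite}, and the last at most $2\eta$. For $j<J$, the entries of the $j$th increment are at most $\epsilon_j+\epsilon_{j+1}+\eta\le\frac52\epsilon_j$ in absolute value. This increment takes at most $e^{2(j+1)^3D}\le e^{(j+1)^4D}$ values. By (F2) and \eqref{eq:psibounds}, the increments contribute at most
\[
\frac52\epsilon_1\sqrt{\frac{2D}N}\sum_{j\ge1}2^{1-j}(j+1)^2=55\,\epsilon_1\sqrt{\frac{2D}N}\le92\,\epsilon_1\Psi(D/N).
\]
Adding the three contributions proves (b).
\end{proof}

\section{Proofs of Corollaries~\ref{cor:source} and~\ref{cor:test}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:source}]
Put $\epsilon=\operatorname{Stab}(K)/\sqrt N$. Replacing $\phi$ by a nearest point of the net changes each loss by at most $\epsilon$. The new losses lie in the local class at level $(\sqrt r+\epsilon)^2$.

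By the support assumption, each network coincides with an ST network on $\R^{\cS}$. In the HT case this network has zero thresholds. It has $\beta=s^2$ and a module of type $(0,0,\Gamma(N))$. Its layers are $\alpha$-Lipschitz and its iterates have norm at most $B$. So the reduced class has memory $(B,\alpha)$ with reference states zero.

If $m<K$, then $\alpha^m\le\min\{1/2,\sqrt r/B\}$ and we apply Theorem~\ref{thm:upper}(b). If $m=K$, we apply part (a). Since $\Psi+2/\sqrt N\le3$, both cases give
\[
R_N\loc\le101\sqrt{r/N}\,\bigl(\sqrt{2D_N(m)}+2\bigr)+4\epsilon,
\]
where $D_N$ is that of the reduced class.
\end{proof}

$\bullet$ \textbf{Note:} The covering number in \eqref{eq:old} refers to a class $\ell_{\mathcal Q}$, which \cite{czrs} defines as the set of scalar functions $\|\mbQ_\phi-\mbQ^{\mathrm{opt}}\|_{\mathrm F}$. We cover the matrices themselves, because the scalar class does not suffice. Take $s=n=1$, $K=2$, weights $1/2$, $\delta=1$, zero thresholds, $b=\pm1$ and $Q^{\mathrm{opt}}=1$. Let $Q_\phi$ range over all measurable $\{1/2,3/2\}$-valued functions of an atomless $\xi$. The scalar class is a single constant. The loss is $Q_\phi/4$, so its complexity at level $1$ equals $1/8$ for every $N$.

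\begin{proof}[Proof of Corollary~\ref{cor:test}]
By Lemma~\ref{lem:count} with $\eta=\epsilon$, the events $\{\ell\ge\epsilon\}$ cut out at most $G=e^{D_{2N}(K)}$ subsets of any $2N$ inputs. The Vapnik--Chervonenkis relative deviation bound \cite[Theorem~5.1]{bbl} states that, with probability at least $1-\tau$, every event $E$ in such a family satisfies
\[
\mathbb P(E)-\mathbb P_N(E)\le2\sqrt{\mathbb P(E)\,u},\qquad u=\frac{\ln(4G/\tau)}N.
\]
The right side is at most $\mathbb P(E)/2+2u$, and the claim follows.
\end{proof}

\section{Programming a One-Bit DUN}\label{app:program}
From now on $\cS=[s]$, $\delta=1$ and $\lambda=1/2$. Let $\bar\mbb$ be uniform on the vectors $\pm2(\mbe_i-\frac2s\one)$, $i\in[s]$. Let the other entries of $\mbb$ be independent and uniform on $\pm2/\sqrt s$, and let $\mbb$ be independent of $\bxi$. The matrix $\mbI-\frac2s\one\one^\top$ is orthogonal, so
\[
\E\mbb\mbb^\top=\tfrac4s\mbI,\qquad\|\bar\mbb\|=2,\qquad\one^\top\bar\mbb=\pm2 .
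\]
In particular, Assumption~I holds.

\subsection{Register Programs}
A \emph{program} acts on $n-s$ real \emph{registers}, collected in a vector $\mbv$, by
\begin{equation}\label{eq:program}
\mbv_1=\one,\qquad\mbv_k=\mathcal H_{\theta_k}\bigl(\mbv_{k-1}+\mbZ_k^\top\mbC\mbv_{k-1}\bigr),\quad k=2,\dots,K .
\end{equation}
The matrix $\mbC\in\R^{(s-1)\times(n-s)}$ may depend on $\bxi$ and $\phi$, but not on $k$. The matrices $\mbZ_k\in\{0,1\}^{(s-1)\times(n-s)}$ and the thresholds do not depend on the input. The first register is called $g$. The program is \emph{admissible} if $g=0$ at the end and the pre-activation of $g$ exceeds $\theta_k+2$ in every layer with $\theta_k>0$.

\begin{lemma}\label{lem:sim}
Every admissible program is realized by a dense network \eqref{eq:net} with the same thresholds, in the sense that $\mbx_K=\xopt\pm(0,\mbv_K)$, where the sign depends only on $\mbb$. For $k\ge2$ the weights $\mbW_k$ depend only on $\mbZ_k$, and the first layer is fixed. The module satisfies Assumption~II, and $\bar\mbQ$ is an affine function of $\mbC$.
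\end{lemma}

\begin{proof}
Append the row $-\one^\top\mbC$ to $\mbC$ to get a matrix $\hat\mbC$ with $\one^\top\hat\mbC=0$. Set
\[
\bar\mbQ=\bigl[\,\mbI_s,\ -\one\mbe_1^\top-\hat\mbC\,\bigr],\qquad\mbQ=\bar\mbQ^\top\bar\mbQ .
\]
Then $\mbQ$ is positive semidefinite, its first $s$ rows are $\bar\mbQ$, and $\tilde\mbQ=\mbI$. We take $\mbQ^{\mathrm{opt}}$ of the same form, so $\xopt=(\bar\mbb,0)$.

The weights are $\mbW_k=\hat\mbZ_k-\frac12\one\one^\top$ with $\hat\mbZ_k\in\{0,1\}^{s\times n}$. Take $\hat\mbZ_1=[\mbI_s,0]$ and $\theta_1=0$. For $k\ge2$, append a zero row to $\mbZ_k$ and place $s$ copies of the column of $g$ in front of the result.

The network is odd in $\bar\mbb$, so we may assume $\one^\top\bar\mbb=-2$. We claim that
\begin{equation}\label{eq:invariant}
\mbx_k=(\bar\mbb+g_k\one,\ \mbv_k),
\end{equation}
where $g_k$ is the first entry of $\mbv_k$. For $k=1$ we have $\mbx_1=\mbW_1^\top\bar\mbb=(\bar\mbb+\one,\one)$, as required.

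If \eqref{eq:invariant} holds at $k-1$, the residual is $\bar\mbb-\bar\mbQ\mbx_{k-1}=\hat\mbC\mbv_{k-1}$. Its entries sum to zero, so $\mbW_k^\top$ acts on it as $\hat\mbZ_k^\top$ does. The last $n-s$ pre-activations are therefore those of \eqref{eq:program}. The first $s$ are $\bar\mbb+\tilde g\one$, where $\tilde g$ is the pre-activation of $g$. If $\theta_k=0$, the activation is the identity. Otherwise $\tilde g$ and all $\bar b_i+\tilde g$ exceed $\theta_k$, and the activation subtracts $\chi\theta_k$ from each of them. This proves \eqref{eq:invariant}, and $g_K=0$ finishes the proof.
\end{proof}

We call the rows of $\mbC$ \emph{forms}. In each layer, each register may add any subset of the $s-1$ forms, all evaluated at the previous state. An assignment $u\leftarrow f(\mbv)$, with $f$ linear, means adding the form $f(\mbv)-u$ to the register $u$ before thresholding. It costs one form however often it is used. Unless stated otherwise, a register adds nothing and the threshold is zero.

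\subsection{Selecting a Layer}
The matrix $\mbC$ is the same in all layers, yet the input can single out one of them. Let $h=\lceil\log_2K\rceil$, and let $\bxi$ specify an address $0\le\kappa<2^h$ with binary digits $\kappa_1,\dots,\kappa_h$. The \emph{selector} uses registers $c=y_0,y_1,\dots,y_h$ and the $2h$ assignments
\[
\mathsf A_{i,e}:\quad y_i\leftarrow\mathbb I[\kappa_i=e]\,y_{i-1},\qquad i\in[h],\ e\in\{0,1\}.
\]
In layer $k\ge2$ it executes $\mathsf A_{i,e}$ for every $i$, with $e$ the $i$th digit of $(k-i-1)\bmod2^h$. Nothing is added to $c$ while the selector runs.

Fix $0\le\mu<2^h$. By induction on $i$, after layer $\mu+i+1$ the register $y_i$ equals the current value of $c$ if the first $i$ digits of $\mu$ and $\kappa$ agree, and is zero otherwise. This holds for any thresholds, because the pre-activation of $y_i$ is then either that of $c$ or zero. Hence
\begin{equation}\label{eq:selector}
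y_h=\mathbb I[\mu=\kappa]\,c\qquad\text{after layer }\mu+h+1 .
\end{equation}

\subsection{Reading the Weights through the Loss}
\begin{lemma}\label{lem:lookup}
Let $t\ge1$ and $T=2^t$. Suppose that
\[
K'=K-h-3,\qquad s'=\lfloor(s-2h-2T-4)/t\rfloor,\qquad n'=n-s-h-T-2
\]
are positive, and put $L_{\max}=K's'n'$. Let $\bxi=(l,f)$, where $l\in[L_{\max}]$ and $f:\{0,\dots,T-1\}\to[0,\infty)$. For ST and for HT, there are a known module and a family of dense networks of depth $K$, indexed by words $w_1,\dots,w_{L_{\max}}\in\{0,\dots,T-1\}$, such that
\[
\mbx_K=\xopt\pm f(w_l)\,\mbe .
\]
Here $\mbe$ is a fixed coordinate vector and the sign depends only on $\mbb$. Each word affects the parameters of only one layer.
\end{lemma}

\begin{proof}
Use the registers $g$, $c$, $y_1,\dots,y_h$, $o_0,\dots,o_{T-1}$ and $u_1,\dots,u_{n'}$. Index the words by triples in $\{0,\dots,K'-1\}\times[s']\times[n']$, and write $l=(\kappa,\gamma,j)$. Reserve $s'$ groups of $t$ forms. The forms of group $\gamma$ are $y_h,2y_h,\dots,2^{t-1}y_h$, and those of the other groups are zero.

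\emph{Layers $2$ to $K-2$.} Run the selector with zero thresholds, so that $c=1$. In layer $\mu+h+2$, for $0\le\mu<K'$, the register $u_{j'}$ adds from each group $\gamma'$ the forms indicated by the binary digits of $w_{(\mu,\gamma',j')}$. By \eqref{eq:selector}, at the end
\[
u_{j'}=1+w_{(\kappa,\gamma,j')}\in[1,T]\qquad\text{for every }j'.
\]

\emph{Layer $K-1$.} Use the threshold $\theta=T+\frac12$ and the assignments
\[
g\leftarrow(T+3)c,\qquad o_w\leftarrow u_j+(T-w)c\quad(0\le w<T).
\]
The pre-activation of $g$ exceeds $\theta+2$. The registers $c$, $y_i$ and $u_{j'}$ become zero. The register $o_w$ becomes $E_{w_l,w}$, where $E_{w',w}=\mathcal H_\theta(T+1+w'-w)$. This entry is nonzero exactly when $w\le w'$. So the $T\times T$ matrix $\mathbf E$ is triangular and invertible.

\emph{Layer $K$.} Execute $g\leftarrow0$, $o_w\leftarrow0$ for all $w$, and $c\leftarrow\sum_w(\mathbf E^{-1}f)_w\,o_w$. Now $c=f(w_l)$ and all other registers vanish.

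The program is admissible and uses $ts'+2h+2T+3\le s-1$ forms. The forms depend only on $\bxi$, and the matrices $\mbZ_k$ only on the words. Apply Lemma~\ref{lem:sim}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Write $R=K_*sn\ln2/N$.

\subsection{Upper Bound}
If $m\sim K_*$, then \eqref{eq:regime} gives $D_N(m)\sim K_*sn\ln2$. The scaling inequality of Lemma~\ref{lem:psi} then gives $\Psi(D_N(m)/N)\sim\Psi(R)$. Also $N^{-1/2}=o(\Psi(R))$, since $N\Psi(R)^2\ge\frac12\min\{K_*sn,N\}$ by \eqref{eq:psibounds}. Part (a) now follows from Theorem~\ref{thm:upper}(a).

For (b), let $x=\ln(B/\sqrt r)\to\infty$ and $m=\lceil(x+\sqrt x)/\ln(1/\alpha)\rceil$. Then $\min\{m,K\}\sim K_*$, $\alpha^m\to0$ and $B\alpha^m=o(\sqrt r)$. Use Theorem~\ref{thm:upper}(b) if $m<K$, and Theorem~\ref{thm:upper}(a) otherwise.

\subsection{Lower Bound}
It suffices to treat subsequences along which $R\to R_0\in[0,\infty]$. Fix $q\in(0,1)$, $\epsilon>0$ and an integer $t$, all constant along the sequence. Put $T=2^t$ and $A=\sqrt{r/((1+\epsilon)q)}$.

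$\bullet$ \textbf{The class:} Let $m=K$ in (a), and $m=\min\{K,\lfloor\log_{1/\alpha}(B/A)\rfloor\}$ in (b). In both cases $m\sim K_*$. Apply Lemma~\ref{lem:lookup} at depth $m$. By \eqref{eq:regime}, $L_{\max}\sim K_*sn/t$. Prepend $K-m$ fixed layers whose thresholds are so large that they output zero. This is possible because $\mbb$ is bounded. We let $L\le L_{\max}$ of the words vary and set the others to zero.

$\bullet$ \textbf{The distribution:} Let $l$ be uniform on $[L]$. Independently, let $f=AF$, where $F(0)=0$ and $F(1),\dots,F(T-1)$ are independent Bernoulli variables of mean $q$. The loss is exactly $AF(w_l)$.

$\bullet$ \textbf{Memory in case (b):} For the last $k\ge m$ layers, the reference state zero reproduces the output. For $k<m$, take as reference the state after $K-k$ layers of the network whose words all vanish. Each word affects one layer, so running the last $k$ layers of a member from this state gives the output of another member. Any two outputs differ by at most $A\le B\alpha^m\le B\alpha^k$. So the class has memory $(B,\alpha)$.

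$\bullet$ \textbf{Reduction to one word:} Put $\nu=N/L$, and denote the sampled values by $(l_i,F_i)$. Call $w$ \emph{eligible} for $l$ if $\sum_{i:l_i=l}F_i(w)\le(1+\epsilon)q\nu$. The value $0$ is always eligible. Let $Y_l\ge0$ be the maximum of $\sum_{i:l_i=l}\sigma_iF_i(w)$ over eligible $w$. A network whose words are all eligible has $\mathbb P_N\ell^2\le A^2(1+\epsilon)q=r$. The words can be chosen separately, so
\begin{equation}\label{eq:block}
\E R_N\loc\ge\frac AN\sum_{l\in[L]}\E Y_l=\frac A\nu\,\E Y_1 .
\end{equation}

$\bullet$ \textbf{Case $R_0=0$:} Take $L=L_{\max}$, so that $\nu\sim t\ln2/R\to\infty$. By Chebyshev's inequality, all $T$ values are eligible for $l=1$ with probability tending to one. Consider the vector
\[
\Bigl(\nu^{-1/2}\sum_{i=1}^N\mathbb I[l_i=1]\,\sigma_iF_i(w)\Bigr)_{w\in[T-1]}.
\]
Its summands are independent, centered and uniformly small, and its covariances are $q^2+q(1-q)\mathbb I[w=w']$. By Lindeberg's theorem it converges in law to $(qG_0+\sqrt{q(1-q)}\,G_w)_w$, with independent standard Gaussians $G_0,\dots,G_{T-1}$. Since $Y_1\ge0$, Fatou's lemma gives
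\[
\liminf\frac{\E Y_1}{\sqrt\nu}\ge\sqrt{q(1-q)}\;\E\max_{w\in[T-1]}G_w .
\]
By \eqref{eq:block},
\[
\liminf\frac{\E R_N\loc}{\sqrt{2rR}}\ge\sqrt{\frac{1-q}{1+\epsilon}}\cdot\frac{\E\max_{w\in[T-1]}G_w}{\sqrt{2\ln T}} .
\]
The right side tends to one as $t\to\infty$ and $q,\epsilon\to0$. Since $\Psi(R)\le\sqrt{2R}$, this case is proved.

$\bullet$ \textbf{Case $R_0>0$:} Choose $q,a\in(0,1)$ and a finite $R_1$ with $q(1+a)<1$ and $I(q,a)<R_1<R_0$. By slightly decreasing $a$ in a nearly optimal pair for \eqref{eq:Psi}, we can make $a\sqrt q$ arbitrarily close to $\Psi(R_0)$, where $\Psi(\infty)=1/\sqrt2$. Take $L=\lceil R_1N/(t\ln2)\rceil$. Eventually $L\le L_{\max}$, and $\nu\to(\ln T)/R_1$. In the rest of this case, asymptotic statements refer to $t\to\infty$, taken after the limit along the sequence.

Let $N_\pm$ count the indices with $l_i=1$ and $\sigma_i=\pm1$. By Chebyshev's inequality, both counts are within $\nu^{2/3}$ of $\nu/2$ with probability at least $1-2\nu^{-1/3}$. Condition on the $l_i$ and $\sigma_i$, and assume this event. Call $w\in[T-1]$ \emph{good} if, for each of the two signs, exactly $\lfloor q(1\pm a)N_\pm\rfloor$ of the corresponding indices have $F_i(w)=1$.

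Let $\operatorname{kl}$ be the binary relative entropy. The method of types \cite[Theorem~11.1.4]{ct} gives
\[
\binom Mjq^j(1-q)^{M-j}\ge\frac{e^{-M\operatorname{kl}(j/M\,\|\,q)}}{(M+1)^2},
\]
and direct expansion gives
\[
\tfrac12\operatorname{kl}\bigl(q(1+a)\,\|\,q\bigr)+\tfrac12\operatorname{kl}\bigl(q(1-a)\,\|\,q\bigr)=I(q,a).
\]
So the values $w\in[T-1]$ are good independently, each with probability at least $e^{-\nu I(q,a)-o(\nu)}$. There are $e^{\nu R_1+o(\nu)}$ of them and $R_1>I(q,a)$. Hence a good value exists with probability tending to one.

A good value has $q\nu+o(\nu)$ ones, so it is eligible, and its signed sum is $qa\nu+o(\nu)$. Therefore $\E Y_1\ge(qa-o(1))\nu$. By \eqref{eq:block},
\[
\frac{\E R_N\loc}{\sqrt r}\ge\frac{a\sqrt q}{\sqrt{1+\epsilon}}-o(1).
\]
Let $\epsilon\to0$ and $a\sqrt q\to\Psi(R_0)$. Since $\Psi(R)\to\Psi(R_0)>0$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
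The upper bound follows from Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:psi}. For the lower bound, say that a class \emph{shatters} $D$ values of $\bxi$ if every function from these values to $\{0,\sqrt r\}$ is the loss of one of its networks, for all $\mbb$.

\begin{lemma}\label{lem:shatter}
If $\cF$ shatters $D\ge1$ values, then $\E R_N\loc\ge\frac14\sqrt{r\min\{1,D/N\}}$ for some law of $\bxi$.
\end{lemma}

\begin{proof}
Use the uniform law on $D'=\min\{D,N\}$ of the values, and put $\nu=N/D'\ge1$. Let $X$ be the sum of the signs attached to one value. It is symmetric, with $\E X^2=\nu$ and $\E X^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\sqrt\nu/2$. All the shattering losses lie in $\loc$. So the complexity is at least $\sqrt r\,\E X_+/\nu\ge\frac14\sqrt{r/\nu}$.
\end{proof}

It remains to shatter, in three separate constructions, a constant multiple of $Ksn$ values, of $pK\ln n$ values, and (for ST) of $K^2\ln n$ values. The largest of these three numbers is at least a third of their sum. The first construction is Lemma~\ref{lem:lookup} with $t=1$, $f(0)=0$ and $f(1)=\sqrt r$. The other two share a routine that reads digits.

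\subsection{Reading the Digits of a Register}
Let $P$ be the largest power of two with $P\le n/8$. For large $C_0$ we have $P\ge8$. Use registers $g$, $c$, $z$ and $o_j,o'_j$ for $0\le j<P$.

Suppose that $c=1$. A \emph{guarded step} with threshold $\theta\in\{1,3\}$ and target $f$, a linear form with nonnegative value, consists of two layers. The first has threshold $\theta$ and executes
\[
g\leftarrow6c,\qquad c\leftarrow6c,\qquad z\leftarrow f+6c .
\]
Other registers may add forms in this layer. The second layer has threshold zero and executes $c\leftarrow c/(6-\chi\theta)$ and $z\leftarrow z-c$. Afterwards $c=1$, the register $z$ holds the target, and every register other than $g,c,z$ has passed through $\mathcal H_\theta$. The condition on $g$ holds because $6>\theta+2$.

Now let $z\in[0,1]$ and $o_j=o'_j=0$. Let $\varphi(z)=\sum_{j=0}^{P-1}\gamma_j(z-j/P)_+$ map $[0,1]$ into itself. Two guarded steps replace $z$ by $\varphi(z)$.

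The first has $\theta=1$ and target $z$. In it, $o_j$ adds $c+z-jc/P$ and $o'_j$ adds $c+2z-2jc/P$. By binary expansion, this needs only the forms $c+z$, $c+2z$ and $-2^ic/P$ for $0\le i\le\log_2P$. For both activations,
\[
\mathcal H_1(1+2x)-\mathcal H_1(1+x)=x_+\qquad(-1\le x\le1).
\]
Hence $o'_j-o_j=(z-j/P)_+$, and both registers lie in $[0,3]$. The second step has $\theta=3$ and target $\sum_j\gamma_j(o'_j-o_j)$. It stores $\varphi(z)$ and resets all $o_j,o'_j$ to zero.

Put $J=\lfloor K/8\rfloor$ and $M=\lfloor\frac12J\log_2P\rfloor$, so that $M$ is of order $K\ln n$. Encode bits $\epsilon_1,\dots,\epsilon_M\in\{0,1\}$ by
\begin{equation}\label{eq:tau}
\tau=\sum_{i=1}^M\epsilon_i4^{-i}\in[0,1/3).
\end{equation}
Suppose that $z=4^iP^{-J}\tau$ for some $i\in[M]$, that $c=1$, and that all registers other than $g,c,z$ lie in $[0,3]$. Since $4^M\le P^J$, we have $z\in[0,1]$. The routine proceeds as follows.

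\begin{enumerate}
\item A guarded step with $\theta=3$ and target $z$ clears those other registers.
\item Apply the sawtooth $\varphi(z)=\operatorname{dist}(Pz,2\mathbb Z)$ a total of $J$ times. The result is $\operatorname{dist}(4^i\tau,2\mathbb Z)$, which is below $1/3$ if $\epsilon_i=0$ and above $2/3$ if $\epsilon_i=1$.
\item Apply $\varphi(z)=4(z-\frac38)_+-4(z-\frac58)_+$. Now $z=\epsilon_i$.
\item Execute $z\leftarrow\sqrt r\,z$, $c\leftarrow0$ and $g\leftarrow0$.
\end{enumerate}

The final register vector has norm $\sqrt r\,\epsilon_i$. The routine uses $4J+7$ layers and $\log_2P+\mathcal O(1)$ forms.

\subsection{Digits Stored in the Module}
Let each of $\phi_1,\dots,\phi_p$ have the form \eqref{eq:tau}, and let $\bxi=(\kappa,i)\in[p]\times[M]$. In layer $2$ execute $z\leftarrow4^iP^{-J}\phi_\kappa c$, and then run the routine. The matrix $\mbC$ is affine in $\phi$, so the module has type $(p,1,1)$. The loss is $\sqrt r$ times the $i$th bit of $\phi_\kappa$. Thus $pM$ values are shattered, for both activations.

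\subsection{Digits Stored in Soft Thresholds}
Let $K''=\lfloor K/4\rfloor$, and let each of $\tau_0,\dots,\tau_{K''-1}$ have the form \eqref{eq:tau}. Let $\bxi=(\kappa,i)$ with $0\le\kappa<K''$ and $i\in[M]$. Define the nonincreasing sequence
\[
\omega_{-1}=1,\qquad\omega_\mu=1-\frac{\mu+\tau_\mu}{2K''}\quad(0\le\mu<K''),\qquad\omega_{K''}=\frac12 .
\]
Run the selector through layer $K''+h+1$. For $0\le\mu\le K''$, give layer $\mu+h+1$ the threshold $\omega_{\mu-1}-\omega_\mu\in[0,\frac12]$ and let it execute $g\leftarrow6c$. Soft thresholding makes $c=\omega_\mu$ after this layer. The condition on $g$ holds because $6c\ge3$.

One more register $u$ adds the form $y_h$ in layers $\mu+h+2$, for $0\le\mu<K''$. Both $u$ and $c$ start at one and remain positive, so each threshold reduces them by the same amount. By \eqref{eq:selector}, after layer $K''+h+1$ we have $c=\frac12$ and $u=\frac12+\omega_\kappa$. Consequently
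\[
\tau_\kappa=2K''(3c-u)-2\kappa c .
\]
In the next layer assign $4^iP^{-J}$ times this linear form to $z$, and execute $c\leftarrow2c$. All registers other than $g,c,z$ now lie in $[0,\frac32]$, so the routine applies. The loss is $\sqrt r$ times the $i$th bit of $\tau_\kappa$. Only the thresholds depend on the stored bits, and $K''M$ values are shattered.

Each of the last two programs uses at most $K''+h+4J+9$ layers, $2h+\log_2P+\mathcal O(1)$ forms and $2P+h+4$ registers. For large $C_0$ these numbers are at most $K$, $s-1$ and $n-s$, respectively. Any remaining layers add nothing and have threshold zero. Lemmas~\ref{lem:sim} and~\ref{lem:shatter} complete the proof. \qed

\section{Limitations and Future Work}
The lower bounds concern the worst case. They use matrices that vary with the input, as the model allows, and a particular fixed sensing matrix may give a smaller complexity. The exact constant is proved for $s=o(n)$, because our construction stores no information in the columns indexed by $\cS$. For $s$ up to $n/2$ we obtain the order.

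Theorem~\ref{thm:exact}(b) is sharp among classes with memory $(B,\alpha)$. The spectral and support conditions of Corollary~\ref{cor:source} are stronger, and we do not claim that the corollary is optimal under them. Our results control generalization only. They do not show that a one-bit solver converges, or that training finds a network with small empirical loss.

\end{document}
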